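\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\s}{\mathbf S}
\newcommand{\cl}{\mathbf C}
\newcommand{\half}{\mbox{$\frac12$}}
\newcommand{\rnk}{\mathrm{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Op}{O_{\prec}}
\newcommand{\PO}{P_{\Omega}}
\newcommand{\PC}{P_{\Omega}^{\perp}}
\newcommand{\tQ}{\tilde Q}
\newcommand{\tP}{\tilde\Pi}
\DeclareMathOperator*{\mini}{minimize}

\title{The rank of validated Soft-Impute and the cost of unshrinking it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nuclear norm regularization for completing a noisy $m\times n$
matrix of fixed rank $r$, with the penalty chosen to minimize test or
hold-out error. We assume that $m/n$ is fixed, the signal is strong and
incoherent, the noise is i.i.d., symmetric and sub-Gaussian, and entries are
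sampled uniformly at a rate that is constant or decays like a small power of
$n$. The selected solution has rank of exact order $r^{3/5}n^{2/5}$. We find
the constant, which depends on neither the noise level nor the sampling rate.
Refitting its singular values by least squares multiplies its test error by a
factor of order $(n/r)^{2/5}$. If we instead validate the refitted solutions
at this and all larger penalties, the winner has rank exactly $r$ with
probability tending to one, and attains the oracle error with the sharp
constant.
\end{abstract}

\section{Introduction}
Suppose that a matrix $X_{m\times n}$ is the sum of a rank-$r$ signal $M$ and
noise of variance $\sigma^2$, and that we see a random fraction $p$ of its
entries, indexed by $\Omega$. The \textbf{Soft-Impute} algorithm of Mazumder,
Hastie and Tibshirani \cite{MHT} computes the solutions $\hat Z_\lambda$ of
\begin{equation}\label{crit}
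\mini_Z\quad \half\|\PO(Z)-\PO(X)\|_F^2+\lambda\|Z\|_*
\end{equation}
on a grid of penalties. Those authors warn that a validated solution may have
too large a rank, and propose a post-processing step. If
$\hat u_a,\hat v_a$, $a\le k=\rnk(\hat Z_\lambda)$, are the singular vectors
of $\hat Z_\lambda$, the \emph{unshrunk} estimate is
\begin{equation}\label{post}
Z^u_\lambda=\sum_{a\le k}\alpha_a\hat u_a\hat v_a',\qquad
\alpha\ \mbox{ minimizes }\
\Big\|\PO\Big(X-\sum_{a\le k}\alpha_a\hat u_a\hat v_a'\Big)\Big\|_F .
\end{equation}
(Our results hold with or without the constraint $\alpha\ge0$.) They use
simulations to ask whether one penalty can give both the best prediction and
the right rank, and they report that unshrinking often helps.

In this paper we answer that question, under the assumptions of
Section~\ref{sec:not}. The main restrictions are that $r$ and $m/n$ are fixed,
that the signal is strong and incoherent, and that $p\ge n^{-c}$ for a small
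$c>0$. The simulation model of \cite{MHT} is covered as $n\to\infty$. Let
$\hat\lambda$ minimize the test error or the hold-out error over a fine grid.
Theorem~\ref{thm:rank} shows that
\begin{equation}\label{kstar}
\rnk(\hat Z_{\hat\lambda})=(1+o(1))\,k_*,\qquad
k_*=\left(\frac{500}{9\pi^2}\,r^3\sqrt{mn}\,(\sqrt m+\sqrt n)^2\right)^{1/5}.
\end{equation}
No increase in the signal to noise ratio removes the excess rank.
Theorem~\ref{thm:curve} gives the error after unshrinking a solution of rank
$k$, for penalties from $\hat\lambda$ up to any fixed multiple of it. Per test
entry, this error is
\[
(1+o(1))\,\frac{\sigma^2}{pmn}\left\{r(m+n)+(k-r)(\sqrt m+\sqrt n)^2\right\}.
\]
Hence it matters whether we validate before or after unshrinking
(Theorem~\ref{thm:order}). For square matrices, with error per entry in units
of $\sigma^2/(np)$, the leading terms are as follows.
\begin{center}
\begin{tabular}{l|c|c}
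procedure & rank & test error\\\hline
validate \textbf{Soft-Impute} & $1.864\,r^{3/5}n^{2/5}$ & $6r$\\
validate, then unshrink & at most $1.864\,r^{3/5}n^{2/5}$ & $7.457\,r^{3/5}n^{2/5}$\\
unshrink, then validate over $\lambda\ge\hat\lambda$ & $r$ & at most $2r$
\end{tabular}
\end{center}
The decimals are rounded. The value $2r$ is the error of least squares given
the tangent space at $M$, which is the oracle benchmark of \cite{CP}.

The error bounds for nuclear norm completion in \cite{KLT,NW,CCFMY} allow much
sparser sampling than we do. They hold up to constant or logarithmic factors,
and take $\lambda$ to be at least a large multiple of the spectral norm of the
observed noise,
\[
\lambda_0=\sigma\sqrt p\,(\sqrt m+\sqrt n).
\]
For such penalties Chen et al.\ \cite{CCFMY} show that the solution is nearly
of rank $r$, and \cite{CFMY} gives a de-biased estimate which attains the
oracle error when $r$ is supplied. These results do not describe the validated
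solution, because $\hat\lambda$ turns out to lie just below $\lambda_0$. For a
fully observed matrix the constants $6r$ and $2r$ are known from
\cite{DG,GD}. The conflict between prediction and rank recovery was seen in
regression simulations by \cite{BSW}. Its analogue for the lasso is studied in
\cite{LLW}, and the corresponding remedy is the relaxed lasso \cite{Mein}. We
know of no published rate for the validated rank in matrix completion, and no
published analysis of (\ref{post}) under validation.

The exponent has a simple explanation. Lowering the penalty to
$(1-\epsilon)\lambda_0$ reduces the squared bias by order $r\epsilon$. It also
admits about $n\epsilon^{3/2}$ noise components of size about $\epsilon$, at a
cost of order $n\epsilon^{7/2}$. The two balance at
$\epsilon\asymp(r/n)^{2/5}$. With missing entries (\ref{crit}) has no closed
form and is not strongly convex. Most of our work goes into justifying this
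second-order calculation, and into excluding all smaller penalties.

\section{Regularization path and rank analysis}
\subsection{Notation}\label{sec:not}
As in \cite{MHT}, $\PO$ sets the entries outside $\Omega$ to zero,
$\PC=I-\PO$, and $\s_t$ soft-thresholds singular values at $t$. The map
$\cl_t(W)=W-\s_t(W)$ is the Euclidean projection onto $\{\|W\|\le t\}$, where
$\|\cdot\|$ is the spectral norm. We write $\|\cdot\|_{2,\infty}$ for the
largest row norm. The following assumptions hold throughout, and limits are in
probability as $n\to\infty$.
\begin{enumerate}
\item The rank $r\ge1$, the ratio $\gamma=m/n\in(0,1]$ and a number $p_0<1$
are fixed. We have $X=M+\sigma E$ with $\sigma>0$, where the entries of $E$
are i.i.d.\ from a fixed symmetric sub-Gaussian law of variance one.
\item $M$ is deterministic of rank $r$. Its matrices of singular vectors
satisfy $\|U\|_{2,\infty},\|V\|_{2,\infty}\le n^{-1/2}\log n$, and its nonzero
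singular values are at least $\sigma n/\log n$.
\item Independently of $E$ and of the other positions, each position goes to
the training set $\Omega$ with probability $p$, to the test set $\Theta$ with
probability $q$, and otherwise to neither. Here $n^{-c}\le p\le p_0$ and
$n^{-c}\le q\le1-p$, where $c>0$ is a small constant depending only on $r$.
\item The grid $\Lambda\subset(0,\infty)$ has at most $n^{10}$ points, and
comes within $o(n^{-2/5})\lambda_0$ of every point of
$[\lambda_0/2,2\lambda_0]$. The grid, and any non-unique minimizer or SVD, is
chosen without using $\Theta$ or the noise outside $\Omega$.
\end{enumerate}
The Gaussian factors of \cite{MHT} satisfy the second assumption with
probability tending to one, provided the signal to noise ratio is bounded
below. Their test set corresponds to $q=1-p$. The \emph{test error} is
\[
R(Z)=\frac{p}{\sigma^2nq}\,\|P_\Theta(Z-M)\|_F^2 ,
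\]
and the \emph{hold-out error} is the same expression with $X$ in place of $M$.

Put $\eta=n^{-1/2}$ and $\omega=n^{1/1000}$. We write $x\lesssim y$ for
$x\le O(y)$. We write $x\prec y$ if there is a $C$, depending only on $r$,
such that for every $\delta>0$ we have $x\le(pq)^{-C}n^\delta y$ with
probability tending to one, simultaneously for all penalties, indices and
matrices in the statement. Also $x=\Op(y)$ means $|x|\prec y$. Only finitely
many exponents $C$ occur below, and we choose $c$ so that all the resulting
powers of $1/(pq)$ are at most $\omega^{1/10}$. Thus a term $\Op(\omega^{-1/2}y)$
can always be absorbed into $y$.

In the proofs we measure $M$ and all estimates in units of $\sigma\sqrt{n/p}$.
The signal becomes $A=U\Sigma V'$, whose smallest nonzero singular value
$\theta$ satisfies $1/\theta\prec\eta$. Let $Z$ be the rescaled
$\hat Z_\lambda$, let $\Delta=Z-A$, and set
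\[
H=\frac{\PO(E)}{\sqrt{np}},\quad Q=\frac{\PO}{p},\quad \tQ=\frac{P_\Theta}{q},
\quad\tau=\frac{\lambda}{\sigma\sqrt{np}},\quad
\tau_\pm=1\pm\sqrt\gamma,\quad \epsilon=\tau_+-\tau .
\]
Then $R=\ip{\Delta}{\tQ\Delta}$, and $\lambda_0$ corresponds to $\tau_+$. The
optimality condition for (\ref{crit}) says that
\begin{equation}\label{kkt}
Y=H-Q\Delta\quad\mbox{satisfies}\quad \|Y\|\le\tau,\quad \ip YZ=\tau\|Z\|_* .
\end{equation}
In particular $Y\hat v_a=\tau\hat u_a$ and $Y'\hat u_a=\tau\hat v_a$ for all
$a\le k$.

Given $\Theta$ and the training data, $\ip{P_\Theta E}{\Delta}$ is
sub-Gaussian with scale $O(\|P_\Theta\Delta\|_F)$. A union bound over
$\Lambda$ gives, for all $\hat Z_\lambda$ and likewise for all $Z^u_\lambda$,
\begin{equation}\label{holdout}
\mbox{hold-out error}=R+\Op(\eta\sqrt R)+\mbox{a term that does not depend on
the estimate.}
\end{equation}

Let $T=\{UF'+GV'\}$ be the tangent space at $A$, let $P_T$ be the projection
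onto it, and write $W_\perp=W-P_TW$. Matrices in $T$ have rank at most $2r$.
Let $H=\sum_a s_au_av_a'$ be the SVD of the noise. We write $N(t)$ for the
number of $s_a>t$, and $\Pi_t,\tP_t$ for the projections onto the spans of the
corresponding $u_a$ and $v_a$. Finally, define
\begin{equation}\label{defs}
S=\s_\tau(H),\quad K=\cl_\tau(H),\quad B=P_TH-\tau UV',\quad \Gamma=\Delta-B,
\quad Y_0=\tau UV'+K_\perp .
\end{equation}
We have $\|Y_0\|\le\tau$, $Y_0-K\in T$ and $Y_0=H-B-S_\perp$. Hence
\begin{equation}\label{YY}
Y-Y_0=S_\perp-Q\Gamma-(Q-I)B .
\end{equation}
We will show that $\Gamma$ is close to $S$ for penalties near $\hat\lambda$.

\subsection{The noise matrix}
Besides standard concentration inequalities, we use three published results.

First, the empirical law of $s_1,\dots,s_m$ converges to the
Marchenko--Pastur singular value law $\mu$. It has density
$\{(\tau_+^2-s^2)(s^2-\tau_-^2)\}^{1/2}/(\pi\gamma s)$ on $[\tau_-,\tau_+]$,
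second moment $1$ and fourth moment $1+\gamma$. The matrix $H$ satisfies
Assumption~2.6 of \cite{HLS}, with sparsity parameter $\sqrt{np}\ge n^{0.4}$.
By Theorem~2.9 and Proposition~2.13 there (the latter is from \cite{DY}),
$\|H\|=\tau_++\Op(n^{-2/3})$, and for a constant $c_0>0$ the following holds.
Each $s_a\ge\tau_+-c_0$ is within $\Op(n^{-2/3})$ of the corresponding
quantile of $\mu$, and the entries of its singular vectors are $\Op(\eta)$.
Integrating the density gives, uniformly for $\eta\le\epsilon\le c_0$,
\begin{equation}\label{edge}
N(\tau)=\tfrac23\kappa n\epsilon^{3/2}(1+o(1)+O(\epsilon)),\qquad
\|S\|_F^2=\tfrac{16}{105}\kappa n\epsilon^{7/2}(1+o(1)+O(\epsilon)),
\end{equation}
and $\|S\|_*\lesssim n\epsilon^{5/2}$, where
$\kappa=2\sqrt2\,\gamma^{1/4}/(\pi\sqrt{\tau_+})$. For $\epsilon<\eta$ we use
monotonicity in $\tau$. We decrease $c_0$ when convenient.

Second, by \cite[Theorem~4.1]{CR}, with probability tending to one
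\begin{equation}\label{tangent}
\|\PO W\|_F^2\ge\tfrac p2\|W\|_F^2\quad\mbox{for all }W\in T .
\end{equation}
Third, $\|(W_1W_1')^{1/2}-(W_2W_2')^{1/2}\|_F\le\sqrt2\,\|W_1-W_2\|_F$ for all
$W_1,W_2$ \cite{AY}.

\begin{lem}\label{lem:basic}
Let $Q_*$ be either $Q$ or $\tQ$.
\begin{enumerate}
\item[(a)] $\|(Q_*-I)(FG')\|\prec\sqrt n\,\|F\|_{2,\infty}\|G\|_{2,\infty}$ for
all $F,G$.
\item[(b)] Let $I_j$ be the diagonal matrix marking the observed entries of
column $j$. Then $\|U'I_j\Pi_t\|\prec\eta\sqrt{N(t)}$, and likewise for $V$,
the rows and $\tP_t$. Also $\|P_TS\|_F\prec\eta\|S\|_F$.
\item[(c)] For $\tau_+-c_0\le\tau\le\omega$,
\begin{gather*}
\|P_TH\|_F^2=r(1+\gamma)+\Op(\eta),\qquad
\|B\|_F^2=r(1+\gamma+\tau^2)+\Op(\omega\eta),\\
\|(Q_*-I)P_TH\|+\|(Q_*-I)B\|\prec\omega\eta,\qquad
\|(Q_*-I)S_\perp\|\prec\eta\|S\|_* .
\end{gather*}
\end{enumerate}
\end{lem}
\begin{proof}
(a) This is Schur's bound for entrywise products. The operator $Q_*-I$
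multiplies entrywise by a matrix $W$ with independent centered entries, and
$\|W\|\prec\sqrt n$. For unit vectors $x,y$, the bilinear form in question is
$\sum_l(x\circ F_l)'W(y\circ G_l)$, where $F_l,G_l$ are the columns of $F,G$.
Now apply Cauchy--Schwarz.

(b) Multiplying the rows of $H$ by independent random signs preserves the law
of $(\Omega,H)$, and multiplies each $u_a$ by the same signs. Hoeffding's
inequality and $\|U\|_{2,\infty}\prec\eta$ give
$\|U'I_ju_a\|+\|U'u_a\|\prec\eta$ for all $a,j$. The same argument applies to
$V$. Sum the squares over $a$, with weights $(s_a-\tau)_+^2$ for the last
claim.

(c) By Bernstein's inequality, $\|H'U\|_F^2=r+\Op(\eta)$ and
$\|HV\|_F^2=r\gamma+\Op(\eta)$, while $U'HV$ and the rows of $H'U$ and $HV$
are $\Op(\eta)$. This gives the first line. Next $B=UF'+GV'$, with
$F=(I-VV')H'U-\tau V$ and $G=HV$, so (a) applies to $B$, and similarly to
$P_TH$. The SVD writes $S$ as a product of two factors whose squared row norms
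are $\Op(\|S\|_*/n)$. Apply (a) to $S$ and (b) to $P_TS$.
\end{proof}

The leading singular vectors of $H$ depend on $\Omega$, so (\ref{tangent})
cannot be applied to them. We need a different reason why they put mass both
on and off $\Omega$. The next lemma is a no-gaps property in the sense of
\cite{RV}. At the spectral edge it has a short proof, valid for a whole
subspace.

\begin{lem}\label{lem:gaps}
There is a constant $c_1>0$ for which the following holds with probability
tending to one. Let $J$ be the set of observed columns in any row and $w=p$,
or the set of unobserved columns in any row and $w=1-p$. Then every unit
vector $v$ in the range of $\tP_{\tau_+-c_1w}$ has $\|v_J\|\ge c_1w$.
\end{lem}
\begin{proof}
Let $i$ be the row. Condition on $J$ and on the submatrix $H_{J^c}$ of columns
outside $J$, and let $x$ be its top left singular vector. For $j\in J$ the
variables $x'H_j$ are independent and sub-Gaussian with scale
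$O((np)^{-1/2})$, and their variances are at least $(1-x_i^2)/n$. Since
$|J|\ge wn/2$, Bernstein's inequality gives
\[
\|H_{J^c}\|^2\le\|H\|^2-\|H_J'x\|^2\le\tau_+^2-\tfrac w2(1-x_i^2)+\Op(\eta).
\]
Every row of $H$ has norm $1+o(1)$, so we also have
$\|H_{J^c}\|\le1+\tau_+(1-x_i^2)^{1/2}+o(1)$. Use the first bound when
$1-x_i^2\ge\gamma/16$ and the second otherwise. In both cases
$\|H_{J^c}\|\le\tau_+-4c_1w$ for a suitable $c_1$. Therefore
$\tau_+-c_1w\le\|Hv\|\le\tau_+-4c_1w+3\|v_J\|$.
\end{proof}

Take $c_0\le c_1(1-p_0)$. Applying the lemma to each row of $S$ gives
\begin{equation}\label{spill}
\|\PC S\|_F\ge c_0\|S\|_F\qquad(\epsilon\le c_0).
\end{equation}

\begin{lem}\label{lem:rsc}
Let $t=\tau_+-2/\omega$. For all $W_1\in T$ and all $W_2$,
\[
\|W_1\|_F+\|W_2\|_F\prec\|\PO(W_1+W_2)\|_F+\|W_2-\Pi_tW_2\tP_t\|_F .
\]
\end{lem}
\begin{proof}
By the triangle inequality we may assume $W_2=\Pi_tW_2\tP_t$.
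Lemma~\ref{lem:gaps}, applied to each row, gives
$\|\PO W_2\|_F\ge c_1p\|W_2\|_F$, and (\ref{tangent}) applies to $W_1$. Write
$W_1=UF'+GV'$ with $\|F\|_F,\|G\|_F\le\|W_1\|_F$. Column $j$ of $U'\PO(W_2)$
is $U'I_j\Pi_t$ times column $j$ of $W_2$, and similarly for the rows of
$\PO(W_2)V$. Since $N(t)\lesssim n\omega^{-3/2}$, Lemma~\ref{lem:basic}(b)
gives $|\ip{W_1}{\PO W_2}|\prec\omega^{-3/4}\|W_1\|_F\|W_2\|_F$. Thus the cross
term in $\|\PO(W_1+W_2)\|_F^2$ can be absorbed.
\end{proof}

For small thresholds we need a substitute for (\ref{spill}).

\begin{lem}\label{lem:bulk}
There is a constant $c_2>0$ such that, with probability tending to one,
$\|\PC\cl_t(H)\|_F\ge c_2t\sqrt n$ for all $0<t\le\tau_+-c_0$.
\end{lem}
\begin{proof}
Write $f(H)=\sum_af(s_a)u_av_a'$, so that $\cl_t(H)=tf_t(H)$ with
$f_t(s)=\min(s/t,1)$. Define
\[
L_{ij}=\sum_{i_1\ne i,\;j_1\ne j}H_{ij_1}H_{i_1j_1}H_{i_1j}.
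\]
Uniformly, the squared row norms of $H$ tend to $1$, its squared column norms
to $\gamma$, and its entries to $0$. Hence
$\|L-HH'H+(1+\gamma)H\|_F=o(\sqrt n)$ and $\|L\|_F\lesssim\sqrt n$.

We claim that $\ip{(\PO-pI)L}{(HH')^lH}=o(n)$ for each fixed $l\ge0$. Its
second moment is a sum over pairs of closed walks in the complete bipartite
graph. Each walk begins with a path $i,j_1,i_1,j$ on four distinct vertices,
and carries a factor $\mathbf 1\{(i,j)\in\Omega\}-p$. A term vanishes unless
each edge is used an even number of times in total. If the union of the walks
has $v$ vertices and $e$ edges, then the term is $O(n^{-e})$ and there are
$O(n^v)$ terms of its shape. Now $v\le e+2$, with equality only if the union
consists of two disjoint trees. In that case $(i,j)$ is not an edge, so its
centered factor is independent of all the other factors and the term vanishes.
The second moment is therefore $O(n)$, which proves the claim.

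The family $\{f_t\}$ is totally bounded in $L^2(\mu)$, and odd polynomials are
dense there. For a fixed polynomial $f$, the empirical mean of $(f_t-f)^2$
converges to its $\mu$-mean uniformly in $t$, because these functions have
uniformly bounded variation on $[0,3]$. So the claim extends to all $f_t(H)$
uniformly, and
\[
\frac1m\ip{L}{\PC f_t(H)}=(1-p)\int s\,(s^2-1-\gamma)f_t(s)\,d\mu(s)+o(1).
\]
The integral is the covariance of $s^2$ and $f_t(s)/s$ under the probability
measure $s^2d\mu$. The second function is nonincreasing, and equals $1/s$ on
$[\tau_+-c_0,\tau_+]$. Hence the covariance is at most a negative constant
that does not depend on $t$. Cauchy--Schwarz completes the proof.
\end{proof}

\subsection{Nuclear norm regularization}
Define $\beta(W)=\tau\|W\|_*-\ip KW\ge0$. It measures how far $W$ is from the
leading singular spaces of the noise.

\begin{lem}\label{lem:align}
Let $0<g\le\tau$ and $t\le\tau-g$, and write $\Pi=\Pi_t$, $\tP=\tP_t$. For
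unit vectors $x,y$ and any matrix $W$,
\begin{gather*}
\|(I-\Pi)x\|^2+\|(I-\tP)y\|^2\le2\beta(xy')/g,\\
\|(I-\Pi)W(I-\tP)\|_*\le\beta(W)/g,\qquad
\|W-\Pi W\tP\|_F^2\le2\|W\|\,\beta(W)/g .
\end{gather*}
\end{lem}
\begin{proof}
We have
$x'Ky\le\tau\|\Pi x\|\|\tP y\|+(\tau-g)\|(I-\Pi)x\|\|(I-\tP)y\|$. Bounding
each product by half the sum of the squares gives the first inequality. For an
SVD $W=\sum w_ax_ay_a'$ we have $\beta(W)=\sum w_a\beta(x_ay_a')$. The other
two inequalities follow from the triangle inequality and from
\begin{equation}\label{outmass}
\|W-\Pi W\tP\|_F^2\le\sum_aw_a^2\left(\|(I-\Pi)x_a\|^2+\|(I-\tP)y_a\|^2\right).
\end{equation}
\end{proof}

The next lemma turns the optimality condition into estimates on $\Gamma$ and
on the test error.

\begin{lem}\label{lem:main}
Let $\tau_+-1/\omega\le\tau\le\omega$. Put
\[
g=\max(\epsilon,\omega n^{-2/5}),\qquad \phi^2=ng^{7/2},\qquad
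\zeta=\omega^2n^{-1/10},\qquad
\mathcal E=\phi^2+\phi\|\Gamma\|_F+\beta(Z_\perp).
\]
Then $\|S\|_F\lesssim\phi$, and for $0\le t\le1$,
\begin{align}
1+\|S\|_*+\|\Gamma\|_*&\lesssim\mathcal E/g,\label{nuc}\\
\ip{Q\Gamma-S_\perp}{\Gamma-tS_\perp}+\beta(Z_\perp)&\prec\zeta\mathcal E,\label{mono}\\
R&=r(1+\gamma+\tau^2)+\ip{\Gamma}{\tQ\Gamma}+\Op(\zeta\mathcal E).\label{risk}
\end{align}
\end{lem}
\begin{proof}
By (\ref{edge}) we have $\|S\|_F\lesssim\phi$, $1+\|S\|_*\lesssim\phi^2/g$ and
$N(\tau-g)\lesssim\phi^2/g^2$. Note that $\Gamma_\perp=Z_\perp$. The matrix
$\Gamma-(I-\Pi_{\tau-g})Z_\perp(I-\tP_{\tau-g})$ has rank at most
$2r+2N(\tau-g)$ and Frobenius norm at most $2\|\Gamma\|_F$. Together with
Lemma~\ref{lem:align} this proves (\ref{nuc}). Since $\omega^3\eta/g\le\zeta$,
it now suffices to prove (\ref{mono}) and (\ref{risk}) with errors
$\Op(\omega^3\eta(1+\|S\|_*+\|\Gamma\|_*))$.

The function $h(W)=\tau\|W\|_*-\ip{Y_0}{W}$ is nonnegative and sublinear. By
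(\ref{kkt}),
\begin{equation}\label{subgrad}
\ip{Y-Y_0}{Z-W}\ge h(Z)-h(W)\quad\mbox{for all }W .
\end{equation}
Since $\|Z\|_*\ge\ip{UV'}{Z}+\|Z_\perp\|_*$, we have $h(Z)\ge\beta(Z_\perp)$.
Since $\|S_\perp\|_*\le\|S\|_*$ and $\ip KS=\tau\|S\|_*$, we have
$h(S_\perp)\le\ip{K}{P_TS}\prec\eta\|S\|_F$. Write $B=UF'+GV'$ as in
Lemma~\ref{lem:basic}. Then
\[
A+B=(U\Sigma^{1/2}+G\Sigma^{-1/2})(V\Sigma^{1/2}+F\Sigma^{-1/2})'-G\Sigma^{-1}F' .
\]
The nuclear norm of a product is at most half the sum of the squared Frobenius
norms of its factors. Thus
$\|A+B\|_*\le\ip{UV'}{A+B}+O(\omega^2/\theta)$, which gives
$h(A+B)\prec\omega^3\eta$. Now take $W=A+B+tS_\perp$ in (\ref{subgrad}), and
use (\ref{YY}) and $\|(Q-I)B\|\prec\omega\eta$. This proves (\ref{mono}).

By (\ref{kkt}), $YZ'=\tau(ZZ')^{1/2}$. Therefore
\[
(YV-\tau U)\Sigma U'=\tau\{(ZZ')^{1/2}-(AA')^{1/2}\}-Y\Delta' .
\]
The same identity holds for the transposed matrices. The inequality of
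\cite{AY} then gives
\begin{equation}\label{PTY}
\|P_TY-\tau UV'\|_F\lesssim\tau\|\Delta\|_F/\theta .
\end{equation}
Since $Q\Gamma=H-Y-QB$ and $B\in T$,
\[
\ip{B}{Q\Gamma}=\ip{B}{\tau UV'-P_TY}-\ip{B}{(Q-I)B}
=\Op\big(\omega^3\eta(1+\|\Gamma\|_*)\big).
\]
By Lemma~\ref{lem:basic}(c), replacing $Q$ by $\tQ$ on the left costs
$\Op(\omega\eta\|\Gamma\|_*)$, and
$\ip{B}{\tQ B}=r(1+\gamma+\tau^2)+\Op(\omega^2\eta)$. Expanding
$R=\ip{B+\Gamma}{\tQ(B+\Gamma)}$ proves (\ref{risk}).
\end{proof}

\subsection{Rank analysis}
We divide the path into three parts. The middle part is
\begin{equation}\label{window}
\tau_+-\omega n^{-2/5}\le\tau\le\omega .
\end{equation}
Write $R_0=r(1+\gamma+\tau_+^2)$ and $D=\Gamma-S_\perp$. In the range
(\ref{window}) we have $\|S\|_*\lesssim\omega^{5/2}$, so (\ref{YY}) and
Lemma~\ref{lem:basic}(c) give
\begin{equation}\label{Xi}
Y-Y_0=-QD-\Xi,\qquad \Xi=(Q-I)(B+S_\perp),\qquad\|\Xi\|\prec\omega^{5/2}\eta .
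\end{equation}

\begin{lem}\label{lem:window}
In the range (\ref{window}) we have $\|D\|_F^2\prec n^{-0.49}$ and
\begin{gather*}
R=r(1+\gamma+\tau^2)+\|S\|_F^2+\Op(n^{-0.44}),\\
N(\tau+n^{-0.42})-\Op(n^{0.35})\le\rnk(Z)\le N(\tau-3n^{-0.42})+\Op(n^{0.35}).
\end{gather*}
\end{lem}
\begin{proof}
Here $g=\omega n^{-2/5}$ and $\phi^2=\omega^{7/2}n^{-2/5}$. Take $t=1$ in
(\ref{mono}). Its first term equals $\ip{D}{QD}+\ip{(Q-I)S_\perp}{D}$, and the
latter product is $\Op(\zeta\mathcal E)$ by (\ref{nuc}). Absorbing
$\zeta\beta(Z_\perp)$, we obtain
\[
\ip{D}{QD}+\beta(Z_\perp)\prec\zeta\phi(\phi+\|D\|_F).
\]
Apply Lemma~\ref{lem:rsc} with $W_1=P_T(\Gamma+S)$ and $W_2=Z_\perp-S$, and
Lemma~\ref{lem:align} to $Z_\perp$ with gap $1/\omega$. Since
$\|Z_\perp\|\lesssim\phi+\|D\|_F$, this gives
\[
\|D\|_F^2\prec\ip{D}{QD}+\omega\|Z_\perp\|\beta(Z_\perp)
\prec\zeta\phi(\phi+\|D\|_F)+\omega\zeta\phi(\phi+\|D\|_F)^2 .
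\]
As $\omega\phi\le1$, it follows that
$\|D\|_F^2+\beta(Z_\perp)\prec\zeta\phi^2\le n^{-0.49}$, and so
$\mathcal E\lesssim\phi^2$. By Lemma~\ref{lem:basic},
\[
\ip{\Gamma}{\tQ\Gamma}=\|S\|_F^2+\Op(\eta\|S\|_*^2+\phi\|D\|_F)
=\|S\|_F^2+\Op(n^{-0.44}).
\]
The formula for $R$ now follows from (\ref{risk}).

Each of $D$ and $QD$ has $\Op(n^{0.35})$ singular values above $n^{-0.42}$.
Since $Z-S-D\in T$, Weyl's inequalities give the lower bound on the rank. Since
$Y-K+QD+\Xi\in T$, they also show that $Y$ has at most
$N(\tau-3n^{-0.42})+\Op(n^{0.35})$ singular values equal to $\tau$. By
(\ref{kkt}) this gives the upper bound.
\end{proof}

\begin{lem}\label{lem:large}
With probability tending to one, $\rnk(Z)\le r$ and $R\ge\omega^2/2$ for all
$\tau\ge\omega$.
\end{lem}
\begin{proof}
Let $Y_1=\cl_\tau(A)$ and $W=Z-\s_\tau(A)$, so that $\Delta=W-Y_1$ and
$\omega\le\|Y_1\|\le\tau$. Then $Y-Y_1=H+(Q-I)Y_1-QW$. By
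Lemma~\ref{lem:basic}(a),
\[
\rho:=\|H+(Q-I)Y_1\|\prec1+\eta\|Y_1\|\prec\|Y_1\|/\omega .
\]
By (\ref{kkt}), $\ip{Y-Y_1}{W}\ge\tau\|Z\|_*-\ip{Y_1}{Z}\ge\tau\|W_\perp\|_*$.
Hence
\[
\ip{W}{QW}+\tau\|W_\perp\|_*\le\rho\|W\|_* .
\]
By (\ref{tangent}), $\|W\|_*\prec\|\PO W\|_F+\|W_\perp\|_*$. The term
$\rho\|W_\perp\|_*$ can be absorbed on the left, and we conclude that
$\|W\|_*\prec\rho$. Thus $\|Y-Y_1\|<\tau$, so at most $r$ singular values of
$Y$ equal $\tau$. Finally $R=(1+o(1))\|Y_1\|_F^2$ by
Lemma~\ref{lem:basic}(a).
\end{proof}

\begin{lem}\label{lem:small}
With probability tending to one, $R>R_0$ at every grid point with
$\epsilon>\omega n^{-2/5}$.
\end{lem}
\begin{proof}
Let $\phi^2=n\epsilon^{7/2}$. Given the training data, each unobserved position
lies in $\Theta$ independently with probability $q/(1-p)$. We use this twice,
each time with a union bound over $\Lambda$.

\emph{Case 1: $\phi\le\omega$.} Lemma~\ref{lem:main} applies with
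$g=\epsilon$. Put $e_0=\|\PO(\Gamma-pS_\perp)\|_F$ and
$e_1=\|P_\Theta\Gamma\|_F$. Separating the observed and unobserved entries,
\[
\ip{Q\Gamma-S_\perp}{\Gamma-pS_\perp}
=e_0^2/p+p\|\PC S_\perp\|_F^2-\ip{S_\perp}{\PC\Gamma}.
\]
By (\ref{edge}), (\ref{spill}) and Lemma~\ref{lem:basic}(b), we have
$\|\PC S_\perp\|_F\gtrsim\phi$. The entries of $S_\perp$ are
$\Op(\|S\|_*/n+\eta\phi)=\Op(\eta\phi)$, so Hoeffding's inequality gives
\[
\ip{S_\perp}{\PC\Gamma}=\tfrac{1-p}{q}\ip{S_\perp}{P_\Theta\Gamma}
+\Op(\eta\phi\|\Gamma\|_F).
\]
Hence (\ref{mono}) with $t=p$ yields
$e_0^2+\phi^2+\beta(Z_\perp)\prec\phi e_1+\zeta\mathcal E$.
Lemmas~\ref{lem:rsc} and \ref{lem:align}, applied to
$\Gamma=P_T\Gamma+Z_\perp$, give
$\|\Gamma\|_F\prec e_0+\phi+\{\omega\|\Gamma\|_F\beta(Z_\perp)\}^{1/2}$. Thus
$\|\Gamma\|_F\prec e_0+\phi+\omega\beta(Z_\perp)$, and
$\mathcal E\prec\omega^2(e_0^2+\phi^2+\beta(Z_\perp))$. We may therefore absorb
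$\zeta\mathcal E$, which leaves
\[
e_0^2+\phi^2+\beta(Z_\perp)\prec\phi e_1 .
\]
It follows that $\phi\prec e_1$ and $\mathcal E\prec\omega^2e_1^2$. Now
(\ref{risk}) gives $R\ge R_0-2r\tau_+\epsilon+e_1^2/2$. This exceeds $R_0$,
because $\epsilon\le\omega^{-5/2}\phi^2\prec\omega^{-5/2}e_1^2$.

\emph{Case 2: $\phi>\omega$.} Suppose that $R\le R_0$. Sort the unobserved
entries of $\Delta$ by decreasing magnitude, and cut the list into blocks of
length $b=\lceil q^{-1}\log^2n\rceil$. With probability tending to one, every
complete block meets $\Theta$. An entry in one block dominates all entries in
the next, so the sum of squares outside the first block is at most
$b\|P_\Theta\Delta\|_F^2\prec1$. By (\ref{kkt}) we have $Y=\cl_\tau(W)$, where
\[
W=Y+Z/p=H+(A+\PC\Delta)/p=H+F_1+F_2,\qquad
\rnk(F_1)\le r+b,\quad\|F_2\|_F\prec1 .
\]
We claim that
\begin{equation}\label{clip}
\|\cl_t(W)-\cl_t(H)\|_F\prec1\qquad(0<t\le\tau_+).
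\end{equation}
Projections are nonexpansive, so it suffices to compare $Y_1=\cl_t(H+F_1)$
with $Y_2=\cl_t(H)$. Let $U_F,V_F$ be the singular vectors of $F_1$, and put
\[
Y_3=tU_FV_F'+(I-U_FU_F')Y_2(I-V_FV_F').
\]
Then $\|Y_3\|\le t$ and $\ip{F_1}{Y_3-Y_1}\ge0$. The variational inequalities
for the two projections give $\ip{H-Y_1}{Y_3-Y_1}\le0$ and
$\ip{H-Y_2}{Y_1-Y_2}\le0$. Adding them,
\[
\|Y_1-Y_2\|_F^2\le\ip{H-Y_1}{Y_2-Y_3}\lesssim\rnk(Y_2-Y_3)\le2(r+b),
\]
which proves (\ref{clip}).

Since $\PC Y=0$, we deduce that $\|\PC S\|_F=\|\PC K\|_F\prec1$. If
$\epsilon\le c_0$, this contradicts (\ref{spill}), as $\|S\|_F\gtrsim\omega$.
If $n^{-1/4}\le\tau\le\tau_+-c_0$, it contradicts Lemma~\ref{lem:bulk}.
Finally let $\tau<t=n^{-1/4}$. By Weyl's inequalities, the number of singular
values of $W$ below $t$ is at most
$\#\{a:s_a\le2t\}+r+b+\|F_2\|_F^2/t^2$. This is $o(n)$, because $\mu$ has no
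atom at zero. Hence $\|Y/\tau-\cl_t(W)/t\|_F=o(\sqrt n)$. By (\ref{clip}) we
get $\|\PC\cl_t(H)\|_F=o(t\sqrt n)$, which again contradicts
Lemma~\ref{lem:bulk}.
\end{proof}

\begin{thm}\label{thm:rank}
Under the assumptions of Section~\ref{sec:not}, let $\hat\lambda$ minimize
either the test error or the hold-out error of $\hat Z_\lambda$ over
$\Lambda$. Put $x_*=(15r\tau_+/(4\kappa))^{2/5}$, and define $k_*$ by
(\ref{kstar}). Then
\begin{align*}
\hat\lambda/\lambda_0&=1-(x_*/\tau_++o(1))\,n^{-2/5},\\
\rnk(\hat Z_{\hat\lambda})&=(1+o(1))\,k_*,\\
R(\hat Z_{\hat\lambda})&=r(1+\gamma+\tau_+^2)
-\left(\tfrac{10}{7}r\tau_+x_*+o(1)\right)n^{-2/5}.
\end{align*}
\end{thm}
\begin{proof}
Write $\epsilon=xn^{-2/5}$. By Lemma~\ref{lem:window} and (\ref{edge}),
uniformly for $0\le x\le\omega$,
\[
n^{2/5}(R-R_0)=-2r\tau_+x+(1+o(1))\tfrac{16}{105}\kappa x^{7/2}+o(1).
\]
The limiting function is strictly convex and tends to infinity. Its minimum is
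$-\frac{10}7r\tau_+x_*$, attained at $x_*$, and the grid has a point with
$x=x_*+o(1)$. At all grid points outside this range,
Lemmas~\ref{lem:window}--\ref{lem:small} give $n^{2/5}(R-R_0)\ge-o(1)$. By
(\ref{holdout}), either selection rule minimizes $R$ to within
$\Op(\eta)=o(n^{-2/5})$. So the selected $x$ tends to $x_*$, which proves the
first and third claims. By Lemma~\ref{lem:window} and (\ref{edge}), the rank is
$(1+o(1))\frac23\kappa x_*^{3/2}n^{2/5}$. Finally,
\[
\left(\tfrac23\kappa x_*^{3/2}n^{2/5}\right)^5
=\left(\tfrac23\right)^5\left(\tfrac{15}4\right)^3\kappa^2r^3\tau_+^3n^2
=\frac{500}{9\pi^2}\,r^3\sqrt\gamma\,\tau_+^2n^2=k_*^5 .\qedhere
\]
\end{proof}

When $q=1-p$, the two steps in Lemma~\ref{lem:small} that use the randomness
of $\Theta$ hold deterministically. The theorem then also applies to any
penalty that minimizes the test error over all $\lambda>0$, to within
$o(n^{-2/5})$.

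\section{From shrinking to unshrinking}
The excess components of $\hat Z_{\hat\lambda}$ are small, and they change its
test error only in the second-order term. We now show that (\ref{post}) adds
about $\tau$ to each singular value, which makes these components large. The
approximation must hold even when there is only one excess component, so we
first sharpen Lemma~\ref{lem:window}.

\subsection{Post-processing and validation}
Work in the range (\ref{window}). There $\|\Delta\|_F\lesssim\omega=o(\theta)$,
so $k=\rnk(Z)\ge r$. Split the SVD as $Z=Z_1+Z_2$, where $Z_1$ contains the
$r$ leading terms, and let $\hat U_i,\hat V_i$ be the singular vectors of
$Z_i$. We have $\|\hat U_2'A\|\le\|Z_2\|+\|\Delta\|\le2\|\Delta\|$ and
$(I-UU')Z_1=(I-UU')\Delta\hat V_1\hat V_1'$. The nonzero singular values of
$A$ and $Z_1$ are at least $\theta/2$. These facts and their transposes give
\begin{equation}\label{angles}
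\|U'\hat U_2\|,\ \|V'\hat V_2\|,\ \|\hat U_1\hat U_1'-UU'\|,\
\|\hat V_1\hat V_1'-VV'\|\prec\omega\eta,\qquad
\|(Z_1)_\perp\|_F\prec\omega^2\eta .
\end{equation}

\begin{lem}\label{lem:fine}
In the range (\ref{window}), $\|D\|_F\prec n^{-0.367}\sqrt k$.
\end{lem}
\begin{proof}
Put $D_2=Z_2-S$, $\bar D=P_TD+D_2$, $d=\|P_TD\|_F+\|D_2\|_F$ and $N=N(\tau)$.
By (\ref{angles}) and Lemma~\ref{lem:basic}(b),
\[
\|P_TD_2\|_F\prec\omega\eta(\|Z_2\|_F+\|S\|_F).
\]
Since $\|Z_2\|_F\le\|\Delta\|_F$, the matrix $D-\bar D=(Z_1)_\perp-P_TD_2$ has
Frobenius norm $\Op(\omega^2\eta)$. In particular $\|Z_2\|\le1$, by
Lemma~\ref{lem:window}. Now expand
\[
\ip{Y-Y_0}{\bar D}=\ip{P_TY-\tau UV'}{P_TD}+\ip{Y-K}{Z_2-S}+\ip{K-Y_0}{P_TD_2}.
\]
The first term is $\Op(\omega^2\eta d)$ by (\ref{PTY}), and the third is
$\Op(\omega^2\eta(d+\|S\|_F))$. The second is at least $\beta(Z_2)$, because
$\ip{Y}{Z_2}=\tau\|Z_2\|_*$ and $\ip YS\le\ip KS$. The rank of $\bar D$ is at
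most $2r+k+N$, so (\ref{Xi}) gives
\[
\ip{\bar D}{Q\bar D}+\beta(Z_2)\prec\omega^3\eta\left(d\sqrt{k+N}+\|S\|_F\right).
\]
By Lemmas~\ref{lem:rsc} and \ref{lem:align},
$d^2\prec\ip{\bar D}{Q\bar D}+\omega\beta(Z_2)$. Therefore
\[
d^2\prec\omega^8\eta^2(k+N)+\omega^4\eta\|S\|_F .
\]
If $\epsilon\le\omega^5\eta$, then $N\lesssim\omega^8n^{1/4}$ and
$\|S\|_F\lesssim\omega^5\eta\sqrt N$, so $d^2\prec\omega^{16}n^{-3/4}k$. If
$\epsilon>\omega^5\eta$, then $d^2\prec\epsilon^2(k+N)/\omega$. In this case
(\ref{edge}) shows that $S$ has at least $N/3$ singular values above
$\epsilon/2$, so
\[
d^2\ge\|Z_2-S\|_F^2\ge(N/3-k)\,\epsilon^2/4 .
\]
Thus $N\le4k$ and $d^2\prec\epsilon^2k\le\omega^2n^{-4/5}k$. In both cases
$d\prec\omega^8n^{-3/8}\sqrt k=n^{-0.367}\sqrt k$, and
$\|D\|_F\le d+\Op(\omega^2\eta)$.
\end{proof}

\begin{thm}\label{thm:curve}
Under the assumptions of Section~\ref{sec:not}, uniformly in the range
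(\ref{window}), the rank $k$ of $\hat Z_\lambda$ is at least $r$ and
\[
R(Z^u_\lambda)=(1+o(1))\left\{r(1+\gamma)+(k-r)\tau_+^2\right\}.
\]
For each fixed $\delta>0$, with probability tending to one, $k=r$ at all
penalties in this range with $\lambda\ge(1+\delta)\lambda_0$.
\end{thm}
\begin{proof}
Let $\Phi_i=\hat U_i\hat V_i'$ and $\Phi=\Phi_1+\Phi_2$. If $W$ is $\Phi_2$, or
one of its terms $\hat u_a\hat v_a'$, then (\ref{kkt}) and (\ref{Xi}) give
\[
\beta(W)=\ip{Y-K}{W}=-\ip{QD+\Xi}{W}+\ip{Y_0-K}{P_TW}.
\]
By (\ref{angles}) and Lemmas~\ref{lem:window} and \ref{lem:fine},
\begin{equation}\label{betas}
\beta(\hat u_a\hat v_a')\prec n^{-0.24}\quad(r<a\le k),\qquad
\beta(\Phi_2)\prec n^{-0.367}k .
\end{equation}
As $\beta(\hat u_a\hat v_a')\ge\tau-\|H\|$, we can have $k>r$ only if
$\tau=\tau_++o(1)$. This proves the last claim.

Let $\mathcal W$ be the span of the matrices $\hat u_a\hat v_a'$, $a\le k$, and
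let $W\in\mathcal W$. By (\ref{angles}), the sum of the first $r$ terms of $W$
is within $\Op(\omega\eta\|W\|_F)$ of $T$. For the sum of the other terms, use
(\ref{outmass}), (\ref{betas}) and Lemma~\ref{lem:align} with gap $1/\omega$.
They bound the last term in Lemma~\ref{lem:rsc} by $\Op(n^{-0.11}\|W\|_F)$.
Absorbing both errors, we obtain
\begin{equation}\label{spanrsc}
\|W\|_F^2\prec\ip{W}{QW}\qquad(W\in\mathcal W).
\end{equation}

Next we approximate $\Phi$ by a matrix to which Lemma~\ref{lem:basic}(a)
applies. Since $\tau\Phi_1=\hat U_1\hat U_1'Y$, the bounds (\ref{PTY}) and
(\ref{angles}) give $\|\Phi_1-UV'\|_F\prec\omega\eta$. Put $t=\tau-n^{-0.35}$
and $\bar\Phi_2=\Pi_t\Phi_2\tP_t$. We have $N(t)\lesssim n^{0.475}$, so the
factors $\Pi_t\hat U_2$ and $\tP_t\hat V_2$ have squared row norms
$\Op(n^{-0.525})$. By Lemma~\ref{lem:align}, (\ref{betas}) and
Lemma~\ref{lem:basic}(a),
\begin{equation}\label{polar}
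\|\Phi_2-\bar\Phi_2\|_F\prec n^{-0.008}\sqrt k,\qquad
\|(Q-I)\bar\Phi_2\|+\|(\tQ-I)\bar\Phi_2\|\prec n^{-0.025}.
\end{equation}
Matrices in $\mathcal W$ have rank at most $k$, and $\|(Q-I)(UV')\|\prec\eta$.
Hence
\[
|\ip{W}{(Q-I)\Phi}|\prec n^{-0.008}\sqrt k\,\|W\|_F\qquad(W\in\mathcal W).
\]

Write the rescaled unshrunk estimate as $Z^u=Z+\tau\Phi+W$ with
$W\in\mathcal W$. The choice $W=0$ is feasible in (\ref{post}), with or without
the sign constraint. Compare the two residual sums of squares, using
$\ip YW=\tau\ip{\Phi}{W}$. This gives
$\half\ip{W}{QW}\le-\tau\ip{W}{(Q-I)\Phi}$. By (\ref{spanrsc}) and
$\tau\le\omega$, we get $\|W\|_F\prec n^{-0.007}\sqrt k$. Since
$\|\Gamma\|_F\prec n^{-0.19}$, we conclude that
\[
\|Z^u-A-\Psi\|_F\prec n^{-0.007}\sqrt k,\qquad \Psi=P_TH+\tau\bar\Phi_2 .
\]
Either $\bar\Phi_2=0$ or $\tau=\tau_++o(1)$. Thus $\|\Psi\|_*\lesssim k$ and
$\|(\tQ-I)\Psi\|\prec n^{-0.025}$. By Lemma~\ref{lem:basic}(c), (\ref{angles})
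and (\ref{polar}), $\|\Psi\|_F^2=r(1+\gamma)+(k-r)\tau_+^2+o(k)$. Therefore
$R(Z^u_\lambda)=\|\Psi\|_F^2+o(k)$ has the stated value.
\end{proof}

It remains to rule out estimates whose rank is too small.

\begin{lem}\label{lem:under}
The infimum of $R$ over all matrices of rank less than $r$ tends to infinity.
\end{lem}
\begin{proof}
After we remove any set of at most $n/(2\log^2n)$ rows from $U$, the Gram
matrix of what remains is at least $I/2$. By the Cauchy--Binet formula, some
$r$ remaining rows have squared determinant at least $(2n)^{-r}$. The bound on
the row norms then shows that this $r\times r$ submatrix has smallest singular
value at least $n^{-1/2-o(1)}$. Repeating this, we find $n^{1-o(1)}$ disjoint
sets of such rows in $U$, and likewise in $V$. They define $n^{2-o(1)}$
disjoint $r\times r$ blocks of $A$, each with smallest singular value at least
$\theta n^{-1-o(1)}$. With probability tending to one, a fraction at least
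$q^{r^2}/2$ of these blocks lie in $\Theta$. A matrix of rank less than $r$ is
singular on every block. Its test error is therefore at least
$q^{r^2}\theta^2n^{-o(1)}$, which tends to infinity.
\end{proof}

\begin{thm}\label{thm:order}
Under the assumptions of Section~\ref{sec:not}, let $\hat\lambda$ be as in
Theorem~\ref{thm:rank}.
\begin{enumerate}
\item[(a)] $R(Z^u_{\hat\lambda})=(1+o(1))\,\tau_+^2k_*$. In particular
$R(Z^u_{\hat\lambda})/R(\hat Z_{\hat\lambda})\asymp(n/r)^{2/5}$.
\item[(b)] Let $\tilde\lambda$ minimize either the test error or the hold-out
error of $Z^u_\lambda$ over the grid points $\lambda\ge\hat\lambda$. Then
$\rnk(Z^u_{\tilde\lambda})=r$ with probability tending to one, and
$R(Z^u_{\tilde\lambda})\le r(1+\gamma)+o(1)$.
\end{enumerate}
\end{thm}
\begin{proof}
By Theorem~\ref{thm:rank}, $\hat\lambda$ lies in the range (\ref{window}), so
(a) follows from Theorem~\ref{thm:curve}. For (b), a grid point near
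$3\lambda_0/2$ has $k=r$ and $R(Z^u_\lambda)=r(1+\gamma)+o(1)$. The estimate
(\ref{holdout}) holds on the whole grid, so
$R(Z^u_{\tilde\lambda})\le r(1+\gamma)+o(1)$ under either rule. By
Theorem~\ref{thm:curve}, this excludes every point of (\ref{window}) with
$k>r$. All larger penalties have $k\le r$ by Lemma~\ref{lem:large}. Hence
$\rnk(Z^u_{\tilde\lambda})\le r$, and Lemma~\ref{lem:under} gives equality.
\end{proof}

\subsection{Computation and scope}
In the implementation of \cite{MHT}, an iterate of rank $k$ takes $(m+n)k$
numbers to store, and order $|\Omega|k$ operations to evaluate on $\Omega$.
Their cost estimate takes $k$ to be about $r$. By Theorem~\ref{thm:rank}, both
counts are larger by a factor of order $(n/r)^{2/5}$ at the validated
solution. By Theorem~\ref{thm:curve}, this expense can be avoided. Solving
(\ref{crit}) at $\lambda=C\lambda_0$, for any fixed $C>1$, and refitting $r$
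coefficients already gives the oracle error. This error is smaller than that
of the best \textbf{Soft-Impute} solution on the grid by the factor
$2+2\sqrt\gamma/(1+\gamma)+o(1)$.

Our results are asymptotic, and we have not optimized the exponents in the
error terms. The constant $c$ is small, so the proofs do not reach the sparse
regime $|\Omega|=n\,\mathrm{poly}(\log n)$. They also do not treat growing
rank, or the unshrunk estimates at penalties below the range (\ref{window}).
Whether (\ref{kstar}) persists under sparse sampling is left open.

\end{document}
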